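# Entropy and the Fundamental Limitations of Learning Linear Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much exploration is needed to learn a stabilizing linear controller from offline data, when the controller may vary with time and have arbitrary memory. Let $h$ be the topological entropy of the open-loop system and $m$ the number of inputs. We prove a local lower bound of order $e^{2h/m}$ on the input energy, valid under any exploration policy. A periodic controller attains it up to polynomial factors, both for single-input systems that are not nearly unstabilizable and for typical multi-input systems. Time-invariant controllers can be far worse. On a family of $d$-dimensional systems, periodic controllers are learned from $\mathrm{poly}(d)$ samples, while time-invariant controllers of any order need $d^d$. On a family of two-dimensional systems, an exponential gap persists when the goal is a nearly optimal linear-quadratic cost.

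## 1 Introduction

Reinforcement learning needs a great deal of data, and the linear-quadratic regulator (LQR) is the standard model for asking how much of that need is unavoidable. In the online problem the controller learns while it operates. In the offline problem experiments come first, and the controller is then fixed.

Lee et al. (2023) ask which system-theoretic quantities make the offline problem hard. They lower bound the excess cost under any energy-bounded exploration, and show that uncertainty in the input gain alone can make the bound exponential in the dimension. Their result applies after a burn-in and is stated for static gains. They remark that this restriction on the controller can be lifted with little change.

We study what happens before the burn-in, beginning with the exploration needed to make the excess cost finite. In this regime the choice of controller class can change the answer exponentially. Once time variation is allowed, the governing quantity is the one in Bode's integral and the data-rate theorem: the sum of the logarithms of the unstable poles.

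**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $M^*$ for the conjugate transpose, and $M^+$ for the pseudoinverse. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$. An eigenvalue $p$ is *unstable* if $|p|\ge1$. Each $\mathrm{poly}(\cdot)$ is a universal polynomial.

**Problem Formulation.** Consider
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=0,$$
where $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times m}$ are unknown, $m\le d$, and the $W_t$ are independent $\mathcal N(0,I)$ vectors. We assume that $(A,B)$ is stabilizable and that $A$ has an unstable eigenvalue. The *entropy* of $A$ is
$$h=\sum_{p\text{ unstable}}\log|p|,$$
with eigenvalues counted by algebraic multiplicity.

The learner runs $N$ experiments and observes $X_0,\dots,X_{T-1}$ in each. Its inputs may depend on all earlier observations and on auxiliary randomness, subject to
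$$\sum_{n=1}^N\sum_{t=0}^{T-1}\mathbf E\|U_{t,n}\|^2\le\mathcal E .$$
This is the budget of Lee et al. (2023), with $\mathcal E=\sigma^2NT$ and no stabilizing gain supplied. At fixed input power $\sigma^2$, a lower bound on $\mathcal E$ is a lower bound on the number of samples $NT$.

The learner then returns a *linear controller*
$$U_t=\sum_{s\le t}K_{t,s}X_s .$$
The gains are chosen measurably from the data and are fixed before evaluation. Two subclasses will matter.

- A *time-invariant* controller has a proper rational transfer function, of any order. This includes static gains.
- A *periodic* controller repeats the same rule every $H$ steps, using only the states of the current period. Its *one-period map* is the noise-free map $X_0\mapsto X_H$.

For fixed $Q,R\succ0$, the cost on a fresh rollout is
$$J=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbf E\big[X_t^\top QX_t+U_t^\top RU_t\big].$$
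The optimal cost is $J_\star$, and the excess cost is $J-J_\star$. A controller *stabilizes* the system if $J<\infty$. A periodic controller does so whenever its one-period map has spectral radius below one.

A learner *succeeds* on a set of systems if, on each of them, it respects the budget and returns a stabilizing controller with probability at least $3/4$. Our lower bounds are local: they require success only near one system, and they hold even if $A$ is revealed.

### 1.1 Contributions

The formal versions of the following result are Theorems 2.1 and 2.2 and Proposition 3.1.

**Theorem 1.1 (Main result, informal).** *Up to factors polynomial in the dimension, the size of the system matrices and an inverse actuation margin,*
$$\text{energy needed to learn a stabilizing linear controller}\;\asymp\;\exp\Big(\frac{2\times\text{entropy}}{\#\text{ inputs}}\Big).$$

We draw three conclusions.

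- For one input, the margin is at least the distance to unstabilizability. For several inputs, it is polynomial for every cyclic $A$ and most $B$. The conditioning of the controllability Gramian does not enter.
- There are systems at polynomial distance from uncontrollability for which periodic controllers need $\mathrm{poly}(d)$ samples and time-invariant controllers need $d^d$.
- For every $\varepsilon>0$, there is a family of two-state systems, indexed by a small number $\eta$, on which a periodic controller attains $J\le(1+\varepsilon)J_\star$ from $O(\log(1/\eta))$ samples. Time-invariant controllers need $\Omega(\eta^{-2})$ samples even for finite cost.

The upper bound on energy covers every stabilizable system. The learner also uses unforced experiments to estimate $A$, and these cost no energy. We prove that polynomially many such samples suffice only when the eigenvalues of $A$ are distinct and lie outside the unit circle. None are needed if $A$ is known. We make no claim of computational efficiency for the general learner.

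### 1.2 Related Work

**Learning Controllers Offline.** Dean et al. (2020) and Mania et al. (2019) give finite-sample upper bounds. Wagenmaker et al. (2021) and Lee et al. (2023) give instance-specific lower bounds, which Lee et al. (2026) extend to partial observations. These works concern time-invariant controllers and sufficiently large samples.

**Learning to Stabilize.** The closest results are the exponential lower bounds of Tsiamis et al. (2022) and Zeng et al. (2023). Each constructs two systems that are hard to distinguish and share no stabilizing static gain. Both constructions are exponentially close to unstabilizable systems.

Zeng, Ozay and Sznaier (2026) show that time-invariant memory can stabilize the second pair but not the first. They leave open how memory affects sample complexity. Pairs of systems cannot give lower bounds for our class, since any finite family of stabilizable plants has a common periodic stabilizer (Khargonekar et al., 1985).

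**Periodic Control.** Time variation is known to improve some robustness margins (Khargonekar et al., 1985; Kabamba, 1987), though not those for unstructured dynamic uncertainty (Shamma and Dahleh, 1991). Miller (2003, 2006) lets a linear periodic controller probe the plant in order to multiply signals by unknown parameters. We borrow this idea. Miller works in continuous time, where probing can be arbitrarily fast. In discrete time each probe takes a step, and that constraint produces the entropy in our bound.

**Control over Channels.** Entropy determines the data rate needed for stabilization (Tatikonda and Mitter, 2004; Nair and Evans, 2004), and we take the idea of sharing time among modes from this literature. It also determines the required signal-to-noise ratio (Braslavsky et al., 2007) and the tolerable sector-bounded input error (Fu and Xie, 2005; Qiu et al., 2013). In those problems the error may change at every step. An estimation error stays fixed, so a different lower bound is needed.

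## 2 Exploration Energy Bounds

We begin with the lower bound. A learner with little energy behaves almost identically on nearby systems, so one of its outputs must work for many of them.

**Lemma 2.1.** *Let $\nu$ be a probability measure supported on $\{\Delta:\|\Delta\|\le r\}$. Suppose a learner succeeds on $(A,B)$ and on $(A,B+\Delta)$ for every $\Delta$ in the support of $\nu$. If $4r^2\mathcal E\le1$, then one of its possible outputs stabilizes $(A,B+\Delta)$ for a set of $\Delta$ of $\nu$-measure at least $1/2$.*

*Proof.* Let $\mathbf P_\Delta$ be the law of the data and auxiliary randomness under $(A,B+\Delta)$. The chain rule gives
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_\Delta)\le\tfrac12\sum_{n,t}\mathbf E_0\|\Delta U_{t,n}\|^2\le\tfrac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Hence, under $\mathbf P_0$, the output stabilizes $(A,B+\Delta)$ with probability at least $1/2$. Integrate over $\nu$ and apply Fubini's theorem. ∎

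We next bound the set of input gains that one controller can tolerate. We use the following standard form of the Remez inequality (Borwein and Erdélyi, 1995, Section 5.1). If $f$ is a real polynomial of degree at most $n$, and $E$ is a subset of positive measure of a compact interval $I$, then
$$\sup_I|f|\le\big(4|I|/|E|\big)^n\sup_E|f|. \tag{1}$$

**Lemma 2.2.** *For any linear controller, the set of $g\in[0,2]$ for which it stabilizes $(A,gB)$ has measure at most $8e^{-h/m}$.*

*Proof.* Let $\Phi_\tau(g)$ be the closed-loop map from $W_0=X_1$ to $X_{\tau+1}$. Let $V$ be a real orthonormal basis of the unstable invariant subspace of $A^\top$. Then $V^\top A=A_1V^\top$, where $|\det A_1|=e^h$. Define
$$f_\tau(g)=\det\big(V^\top\Phi_\tau(g)V\big),\qquad\text{so that}\qquad |f_\tau(0)|=e^{h\tau}.$$

We claim that $f_\tau$ is a polynomial of degree at most $m\tau$. Start from $X_1=Vx$, set later noise to zero, and stack $v=(gU_1,\dots,gU_\tau)\in\mathbb R^{m\tau}$. By linearity and causality,
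$$v=g(Cx+Dv),\qquad V^\top X_{\tau+1}=A_1^\tau x+Gv,$$
where $C,D,G$ do not depend on $g$ and $D$ is strictly lower triangular. Since $\det(I-gD)=1$, the Schur complement formula gives
$$f_\tau(g)=\det\begin{bmatrix}I-gD&-gC\\ G&A_1^\tau\end{bmatrix}.$$
Only the first $m\tau$ rows depend on $g$, and they are affine in it. This proves the claim.

If $J<\infty$, then $\|\Phi_\tau(g)\|^2\le\mathbf E\|X_{\tau+1}\|^2=O(\tau)$. Every stabilized gain therefore lies in one of the increasing sets
$$E_j=\{g\in[0,2]:\|\Phi_\tau(g)\|\le j\tau\text{ for all }\tau\ge1\},\qquad j=1,2,\dots$$
If $|E_j|>0$, then (1) gives $e^{h\tau}\le(8/|E_j|)^{m\tau}(j\tau)^d$. Letting $\tau\to\infty$ yields $|E_j|\le8e^{-h/m}$. Now let $j\to\infty$. ∎

**Theorem 2.1 (Lower bound).** *Suppose $e^{h/m}>9$. Any learner that returns linear controllers and succeeds on $\{(A,gB):|g-1|\le9e^{-h/m}\}$ has*
$$\mathcal E>\frac{e^{2h/m}}{324\,\|B\|^2}.$$

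*Proof.* Suppose not. Apply Lemma 2.1 with $\Delta=(g-1)B$, $g$ uniform on the stated interval, and $r=9e^{-h/m}\|B\|$. One controller then stabilizes a set of gains of measure at least $9e^{-h/m}$, contradicting Lemma 2.2. ∎

For the upper bound we need to measure how well the inputs reach the unstable modes, $k$ modes at a time. Fix $k\in\{1,\dots,m\}$. List the real unstable eigenvalues, with multiplicity, by nonincreasing modulus. Cut the list into consecutive groups of size $k$, the last possibly shorter. Do the same for the unstable eigenvalues with positive imaginary part.

For a group $S$, let $q_S(z)=\prod_{p\in S}(z-p)$ and $\rho_S=\max_{p\in S}|p|$. Set $c_S=1$ for a real group and $c_S=2$ otherwise. Define
$$\delta_k=\min_S\ \min\big\{\|w^*B\|: w\in\mathbb C^d,\ \|w\|=1,\ w^*q_S(A)=0\big\},\qquad h_k=\sum_Sc_S\log\rho_S .$$

Thus $\delta_1$ is the smallest value of $\|w^*B\|$ over unit left eigenvectors of unstable eigenvalues. It is positive for every stabilizable system. It is also at least the distance to unstabilizability, $\min_{|z|\ge1}\sigma_{\min}[A-zI,\ B]$.

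Except for the first group of each list, $\log\rho_S$ is at most the average of $\log|p|$ over the preceding group. Hence
$$h_1=h,\qquad h_k\le h/k+3\log\rho(A). \tag{2}$$

Let $L=\max\{2,\|A\|,\|B\|\}$. When the eigenvalues of $A$ are distinct, let $\mu\in(0,1]$ be a lower bound on their separation, and put $\ell=\log\big(L^2/(\mu\delta_k)\big)$.

**Lemma 2.3.** *Suppose $\delta_k>0$, and let $r_B=\delta_ke^{-h_k-1}$. There exist $r_A>0$ and a periodic controller whose one-period map has norm at most $1/2$ on every system $(A',B')$ with*
$$\|A'-A\|\le r_A,\qquad\|B'-B\|\le r_B .$$
*If the eigenvalues of $A$ are distinct and all unstable, the period and $\log(1/r_A)$ can be taken to be at most $\mathrm{poly}(d,\ell)$.*

The proof is in Appendix A.1, and the idea is as follows. A linear controller cannot estimate $B'$, because it cannot divide one signal by another. It can, however, multiply by $B'$: it applies an input $v$ and reads $B'v=X_{t+1}-AX_t$. This lets it run an iterative solver for the inputs that cancel the state.

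Each iteration reduces the error on one group of modes by the factor $r_B/\delta_k$. Meanwhile, a mode $p$ grows by the factor $|p|$ per step. The solver keeps up with all the modes when $\log(\delta_k/r_B)>h_k$.

**Theorem 2.2 (Upper bound).** *There is a learner, depending only on $d,m,N,T,\mathcal E$, with the following property. Suppose that, for some $k$,*
$$\mathcal E\ge740\,dm\,\frac{e^{2h_k}}{\delta_k^2}.$$
*Then it returns a stabilizing periodic controller with probability at least $0.95$ in either of these cases:*

1. *$T\ge3$, and $N$ exceeds a finite threshold depending on $(A,B)$.*
2. *The eigenvalues of $A$ are distinct and have modulus at least $1+\gamma$ for some $\gamma\in(0,1]$, and $N\ge65d$, $T\ge\mathrm{poly}(d,\ell,1/\gamma)$.*

*If $A$ is known, $N=m$ and $T=2$ suffice.*

The learner spends all its energy on $B$ and lets the process noise reveal $A$. In case 2, the error in $A$ decays exponentially in $T$, as is known for explosive systems (Sarkar and Rakhlin, 2019). See Appendix A.2.

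## 3 Consequences of the Bounds

We first identify when the two bounds match, and then compare with time-invariant controllers. Proofs are in Appendix B.

### 3.1 Dependence on Entropy

Recall that $A$ is *cyclic* if each of its eigenspaces is one-dimensional.

**Proposition 3.1.** *In the sense of Theorem 2.2, the following energies suffice.*

1. *If $m=1$, the energy $740\,d\,e^{2h}/\delta_1^2$.*
2. *If $A$ is cyclic and $B=B_0+\varsigma G$, where $B_0$ is arbitrary and $G$ has independent standard Gaussian entries, then with probability at least $1-\beta$ over $G$, the energy*
$$\frac{3000\,d^3m^4\rho(A)^6}{\beta^2\varsigma^2}\;e^{2h/m}.$$

In both cases the exponent equals that of Theorem 2.1.

For example, take the chain of Lee et al. (2023), with superdiagonal entries $2$ and $B=e_d$, and move its diagonal to $p>1$. Then $\delta_1=\|B\|=1$. Once $p^d>9$, our lower and upper bounds are
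$$p^{2d}/324\qquad\text{and}\qquad740\,d\,p^{2d}.$$
The superdiagonal entries, which cause the exponential excess cost in that paper, appear in neither bound.

### 3.2 Exponential Lower Bounds for Time-Invariant Controllers

Time-invariant controllers face a second obstruction. It arises when unstable poles cluster, even if their total entropy is small.

**Proposition 3.2.** *Suppose $\|A-(1+\gamma)I\|\le s$, where $0<s\le\gamma/4$ and $\gamma\le1$. Let*
$$\kappa=\lceil d/m\rceil-1,\qquad r_0=2\cdot10^4\,d^5\gamma^{-3}\,(2s/\gamma)^\kappa\,\|B\|,$$
*and assume $r_0\le\|B\|$. Any learner that returns time-invariant controllers and succeeds on $\{(A,B'):\|B'-B\|\le r_0\}$ has $\mathcal E>1/(4r_0^2)$.*

**Corollary 3.1.** *Let $m=1$ and $A=\mathrm{diag}(p_1,\dots,p_d)$, with $p_i=1+1/d+i/d^3$. Consider the systems $(A,B)$ with $\|B-\mathbf 1\|\le1/2$, where $\mathbf 1$ is the all-ones vector. At unit input power and for large $d$:*

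1. *The learner of Theorem 2.2, knowing neither $A$ nor $B$, succeeds with $\mathrm{poly}(d)$ samples.*
2. *Any successful learner that returns time-invariant controllers uses at least $d^d$ samples, even if it knows $A$.*

*The system $(A,\mathbf 1)$ is at distance at least $d^{-4}/8$ from every uncontrollable system.*

A simple controller explains the gap. Given $A$ and an estimate $\hat B$, observe the state, plan $d$ inputs that would bring the estimated system to zero, and apply them without replanning. This is a generalized hold (Kabamba, 1987), known in robot learning as action chunking (Zhao et al., 2023). Its one-period map is
$$\mathrm{diag}\big(p_i^d(1-B_i/\hat B_i)\big),$$
which is stable once each $B_i$ is known to a small constant relative accuracy.

The planned inputs are very large, so the state departs far from its prediction during the period. These departures almost cancel by the end. A controller that replans at every step treats them as disturbances and amplifies them.

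### 3.3 Nearly Optimal Cost

The gap also occurs when the goal is a small excess cost. Let $d=2$, $m=1$, $Q=I$ and $R=1$, and define
$$\mathcal C(p,\eta)=\big\{(pI+\eta S,\ B):\ \|S\|\le1,\ \|B\|\le2,\ |\det[B,\ SB]|\ge\tfrac12\big\}.$$

**Proposition 3.3.** *For every $\varepsilon>0$ there are $p>1$ and $c,C,\eta_0>0$ such that the following hold at unit input power for all $0<\eta\le\eta_0$.*

1. *Some learner uses at most $C\log(1/\eta)$ samples and, on each system in $\mathcal C(p,\eta)$, returns with probability at least $0.95$ a periodic controller satisfying $J-J_\star\le\varepsilon J_\star$.*
2. *Any learner that returns time-invariant controllers and succeeds on $\mathcal C(p,\eta)$ uses at least $c/\eta^2$ samples.*

The optimal controller for each of these systems is a static gain. Nevertheless, restricting the learner to static gains increases its sample complexity exponentially. This is consistent with the asymptotic bounds of Lee et al. (2023), which fix the system and let the sample size grow.

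## 4 Conclusion

Under a mild actuation condition, the energy needed to learn a stabilizing linear controller is $e^{2h/m}$ up to polynomial factors. Poor controllability can impose a much larger requirement on time-invariant controllers, and periodic feedback removes it. Two questions remain. One is the optimal number of unforced samples when $A$ also has stable modes. The other is the general tradeoff between exploration energy and cost, since the controller of Lemma 2.3 may have large transients.

## Appendix A. Proofs from Section 2

We use one elementary estimate. If an operator $M$ on a space of dimension at most $d$ has $\|M\|\le b$ and spectral radius at most $\rho$, with $b,\rho\ge1$, then
$$\|M^t\|\le(2bt)^d\rho^t\qquad(t\ge1). \tag{3}$$
To see this, write the Schur form as a diagonal matrix plus a strictly triangular matrix of norm at most $2b$. In the expansion of the $t$-th power, every product with $d$ strictly triangular factors vanishes.

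### A.1 Proof of Lemma 2.3

Write $\delta=\delta_k$ and $\vartheta=e^{-h_k-1}$. Fix $B'$ with $\|B'-B\|\le\vartheta\delta$, so that $\|B'\|\le2L$. We describe one period starting from $X_0=x$, and first analyze it without noise on $(A,B')$.

To *probe* a vector $v$, the controller applies $U_t=v$ and computes $X_{t+1}-AX_t=B'v$. A complex vector takes two steps, one for each of its real and imaginary parts. All other operations below apply fixed real-linear maps to stored vectors. The controller is therefore linear, and its gains do not depend on $B'$.

For a vector polynomial $v(z)=\sum_iz^iv_i$, write $\langle v\rangle=\sum_iA^iB'v_i$. Then $\langle fv\rangle=f(A)\langle v\rangle$ for every scalar polynomial $f$.

**Step 1: one group.** Fix a group $S$ and let $q=q_S$. Set $f=q$ if $S$ is real and $f=q\bar q$ otherwise, where the bar conjugates coefficients.

We claim that, given $\xi\in\mathbb R^d$, the controller can use $c_Sn$ steps to compute a real vector polynomial $v$ and a real vector $\xi'$ with
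$$\xi=\langle v\rangle+f(A)\xi'+e,\qquad\|\xi'\|\le\Lambda\|\xi\|,\qquad\|e\|\le\Lambda\vartheta^n\|\xi\|. \tag{4}$$
Here $\Lambda\ge1$ does not depend on $S$, $n$ or $B'$.

Let $V$ be an orthonormal basis of the orthogonal complement of the range of $q(A)$, chosen real if $S$ is real. By the definition of $\delta$, the matrix $V^*B$ has full row rank and $\|(V^*B)^+\|\le1/\delta$. With $F=(V^*B)^+V^*$, run
$$\zeta_0=\xi,\qquad\zeta_{i+1}=\zeta_i-B'F\zeta_i\qquad(0\le i<n).$$
Each iteration takes one probe. Since $V^*\zeta_{i+1}=-V^*(B'-B)F\zeta_i$, we have $\|V^*\zeta_i\|\le\vartheta^i\|\xi\|$.

Let $u=\sum_{i<n}F\zeta_i$. Then $\|u\|\le2\|\xi\|/\delta$, and $\zeta_n=\xi-B'u$ has norm at most $(1+4L/\delta)\|\xi\|$. Moreover,
$$\xi=B'u+q(A)\,q(A)^+\zeta_n+VV^*\zeta_n. \tag{5}$$
For a real group, this is (4).

For a complex group, $q$ and $\bar q$ are coprime. Averaging a Bézout identity with its conjugate gives a polynomial $\varphi$ with $\varphi\bar q+\bar\varphi q=1$. Multiply (5) by $(\varphi\bar q)(A)$ and take twice the real part. The left side remains $\xi$, and we obtain (4) with
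$$v=2\,\mathrm{Re}(\varphi\bar q\,u),\qquad\xi'=2\,\mathrm{Re}\big(\varphi(A)q(A)^+\zeta_n\big),\qquad e=2\,\mathrm{Re}\big((\varphi\bar q)(A)VV^*\zeta_n\big).$$
The real part defining $v$ is taken coefficientwise.

**Step 2: all groups.** Order the groups $S_1,\dots,S_M$ so that $\rho_1\ge\dots\ge\rho_M$. Starting with $\xi_1=x$, apply (4) to group $j$ with $n_j$ iterations, and pass its output $\xi_{j+1}$ to the next group.

Put $F_j=f_1\cdots f_{j-1}$ and $v=\sum_jF_jv_j$. Substitution gives
$$x=\langle v\rangle+F_{M+1}(A)\xi_{M+1}+\sum_{j=1}^MF_j(A)e_j. \tag{6}$$

**Step 3: closing the period.** Suppose the probes fit into the first $H-d$ steps, and fill any unused steps with zero inputs. Then
$$X_H=A^Hx+\langle U\rangle,\qquad U(z)=\sum_{t<H}z^{H-1-t}U_t .$$
The last $d$ inputs are the coefficients of $1,\dots,z^{d-1}$ in $U$. Choose them so that every coordinate of $U(z)+z^Hv(z)$ is divisible by the characteristic polynomial $\chi$ of $A$. This choice is linear in quantities known at time $H-d$.

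By the Cayley–Hamilton theorem, $\langle U\rangle=-A^H\langle v\rangle$ for every $B'$. In particular, the direct effect of the probes cancels exactly. By (6),
$$X_H=A^HF_{M+1}(A)\xi_{M+1}+\sum_{j=1}^MA^HF_j(A)e_j. \tag{7}$$

**Step 4: choosing the period.** The range of $F_j(A)$ is invariant under $A$ and is annihilated by $(\chi/F_j)(A)$. For $j\le M$, the restriction of $A$ to this range therefore has spectral radius at most $\rho_j$. Also $\|F_j(A)\|\le(2L)^d$. By (3) and (4),
$$\|A^HF_j(A)e_j\|\le(4L^2H\Lambda)^d\rho_j^H\vartheta^{n_j}\|x\|.$$
Set
$$D_H=\log\big(8d(4L^2H\Lambda)^d\big),\qquad n_j=\Big\lceil\frac{H\log\rho_j+D_H}{h_k+1}\Big\rceil .$$
The sum in (7) then has norm at most $\|x\|/8$.

Since $\sum_jc_j\le d$, the number of probing steps is at most $(Hh_k+dD_H)/(h_k+1)+d$. This is at most $H-d$ provided that
$$H\ge dD_H+2d(h_k+1). \tag{8}$$
Condition (8) holds for all large $H$, since $D_H$ grows logarithmically.

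On the range of $F_{M+1}(A)$, the matrix $A$ is stable, and $\|\xi_{M+1}\|\le\Lambda^d\|x\|$. Hence the first term of (7) also has norm at most $\|x\|/8$ for large $H$.

The one-period map thus has norm at most $1/4$ when $A'=A$. It is polynomial in $(A',B')$, so compactness of the ball of matrices $B'$ gives the required $r_A>0$.

**Step 5: quantitative bounds.** Suppose the eigenvalues $p_i$ are distinct and all unstable. Then $F_{M+1}(A)=0$, so only (8) constrains $H$.

By Lagrange's formula, the spectral projectors $P_i$ have norm at most $(2L/\mu)^d$. The matrix $\sum_{p_i\notin S}P_i/q(p_i)$ is a generalized inverse of $q(A)$, and no generalized inverse has smaller norm than the pseudoinverse. Hence
$$\|q(A)^+\|\le d(2L/\mu^2)^d .$$
We may take $\varphi$ to be the Lagrange interpolant of $1/\bar q$ on $S$. Its coefficients and $\|\varphi(A)\|$ then obey the same bound.

It follows that $\log\Lambda=O(d\ell)$. Since $h_k\le d\ell$, condition (8) holds with $H=\mathrm{poly}(d,\ell)$.

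One period of the closed loop now consists of $\mathrm{poly}(d,\ell)$ additions and multiplications by matrices of norm at most $e^{\mathrm{poly}(d,\ell)}$. For $\|A'-A\|\le1$, the one-period map is therefore $e^{\mathrm{poly}(d,\ell)}$-Lipschitz in $A'$. This gives the bound on $r_A$. ∎

### A.2 Proof of Theorem 2.2

For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the inequalities
$$\sigma_{\max}\le\sqrt b+\sqrt a+3,\qquad\sigma_{\min}\ge\sqrt b-\sqrt a-3$$
fails with probability at most $e^{-9/2}$ (Davidson and Szarek, 2001, Theorem II.13). We use three such inequalities, so all hold together with probability at least $0.95$.

**Estimating $B$.** In experiment $i\le m$, apply $U_0=\sqrt{\mathcal E/m}\,e_i$ and no other input. Take $\sqrt{m/\mathcal E}\,X_1$ as column $i$ of $\hat B$. Then
$$\|\hat B-B\|\le\hat r_B:=5\sqrt{dm/\mathcal E}.$$
The assumption on $\mathcal E$ gives $2\hat r_B\le r_B$.

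**Estimating $A$.** Run the other $N'=N-m\ge64d$ experiments without input. Collect their states $X_{T-2}$ and $X_{T-1}$ as the columns of $\mathbf X$ and $\mathbf Y$, and let $\hat A=\mathbf Y\mathbf X^+$. The last noise vectors are independent of $\mathbf X$. Projecting them onto its row space gives a $d\times d$ standard Gaussian matrix, so
$$\|\hat A-A\|\le\hat r_A:=5\sqrt d/\sigma_{\min}(\mathbf X).$$
The columns of $\mathbf X$ are independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma=\sum_{t=0}^{T-3}A^t(A^t)^\top$. Therefore
$$\hat r_A\le10\sqrt{\frac{d}{N'\lambda_{\min}(\Gamma)}}. \tag{9}$$

In case 1, $\Gamma\succeq I$, so $2\hat r_A\le r_A$ for large $N$.

In case 2, $\|A^{-1}\|\le L^{d-1}$ because $|\det A|\ge1$. Applying (3) to $(1+\gamma)A^{-1}$ gives
$$\lambda_{\min}(\Gamma)^{-1/2}\le\|A^{-(T-3)}\|\le(2L^dT)^d(1+\gamma)^{-(T-3)} .$$
By Lemma 2.3, we have $2\hat r_A\le r_A$ once $T\ge\mathrm{poly}(d,\ell,1/\gamma)$. If $A$ is known, skip this step and set $\hat A=A$, $\hat r_A=0$.

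**Choosing the controller.** Fix an enumeration of the periodic controllers with rational gains. Return the first whose one-period map has norm below one throughout
$$\{(A',B'):\|A'-\hat A\|\le\hat r_A,\ \|B'-\hat B\|\le\hat r_B\},$$
or the zero controller if there is none.

On the event above, this set contains $(A,B)$ and lies within the set of Lemma 2.3. A close rational approximation of the controller from that lemma therefore qualifies. Hence the output stabilizes $(A,B)$. ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Proposition 3.1

Part 1 is Theorem 2.2 with $k=1$.

For part 2, take $k=m$ and fix a group $S$. Since $A$ is cyclic, the left kernel of $q_S(A)$ has dimension at most $m$. Extend an orthonormal basis of it to a matrix $V$ with $m$ orthonormal columns.

The square matrix $V^*B$ has independent columns. If $\sigma_{\min}(V^*B)\le t$, then some column is within $\sqrt m\,t$ of the span of the others.

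Conditionally on the other columns, the distance for a fixed column is at least $|a+\varsigma y^*g|$. Here $a$ is fixed, $y\in\mathbb C^d$ is a fixed unit vector, and $g$ is standard Gaussian. One of $\mathrm{Re}\,y$ and $\mathrm{Im}\,y$ has norm at least $1/\sqrt2$. The distance is therefore at most $\sqrt m\,t$ with probability at most $2\sqrt m\,t/\varsigma$.

A union bound over $m$ columns and at most $d$ groups gives
$$\mathbf P[\delta_m\le t]\le2dm^{3/2}t/\varsigma .$$
Take $t=\beta\varsigma/(2dm^{3/2})$, and combine Theorem 2.2 with (2). ∎

### B.2 Proof of Proposition 3.2

Suppose $4r_0^2\mathcal E\le1$. Let $B'=B+\Delta$, where the entries of $\Delta$ are independent and uniform on $[-b,b]$, with $b=r_0/\sqrt{dm}$. By Lemma 2.1, some time-invariant controller $K(z)$ stabilizes $(A,B')$ with probability at least $1/2$. Define
$$\Psi_x=(zI-A-B'K)^{-1},\qquad\Psi_u=K\Psi_x .$$
When $K$ stabilizes $(A,B')$, these rational functions have square-summable impulse responses. They are then analytic on $|z|\ge1$ and at infinity.

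**An upper bound on $\Psi_u$.** We use the fractional moment device of Aizenman and Molchanov (1993). For all but finitely many $z$ on the unit circle, $\det(zI-A-B'K(z))$ is a polynomial in $\Delta$ that is nonzero at $\Delta=0$.

Fix such a $z$, and condition on all entries of $\Delta$ except $t=\Delta_{ij}$. Almost surely, the rank-one update formula gives
$$(\Psi_u)_{ji}=\frac{f}{1-tf},$$
where $f$ does not depend on $t$. Consequently,
$$\mathbf E|(\Psi_u)_{ji}|^{1/2}\le\frac1{2b}\int_{-b}^b|t|^{-1/2}dt=\frac2{\sqrt b}.$$

Let $\psi(z)=\sum_{i,j}|(\Psi_u(z))_{ji}|^{1/2}$. By Markov's inequality, its mean over the unit circle is at most $8dm/\sqrt b$ with probability at least $3/4$. Fix a stabilized $B'$ for which this holds.

The function $\psi$ is subharmonic outside the unit disk, including at infinity. On the circle $|z|=1+\gamma/2$, the Poisson kernel is at most $5/\gamma$. Hence, on that circle,
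$$\|\Psi_u(z)\|\le\psi(z)^2\le\frac{1600\,d^5}{\gamma^2r_0}. \tag{10}$$

**A lower bound on $\Psi_u$.** Integrate the identity $\Psi_x=(zI-A)^{-1}(I+B'\Psi_u)$ over the same circle. All eigenvalues of $A$ lie outside it, and $z\Psi_x\to I$ at infinity. Therefore
$$I=\frac1{2\pi i}\oint(zI-A)^{-1}B'\Psi_u(z)\,dz. \tag{11}$$

Since $m\kappa<d$, some unit vector $w$ satisfies $w^\top A^jB'=0$ for all $j<\kappa$. Put $a=1+\gamma$. On the contour, $|z-a|\ge\gamma/2$, and $\|B'\|\le2\|B\|$. Thus
$$\|w^\top(zI-A)^{-1}B'\|=\Big\|\sum_{j\ge\kappa}\frac{w^\top(A-aI)^jB'}{(z-a)^{j+1}}\Big\|\le\frac{8\|B\|}{\gamma}\Big(\frac{2s}\gamma\Big)^\kappa .$$

Multiply (11) by $w^\top$ and use (10). The contour has radius at most $3/2$, so
$$1\le\frac{19200\,d^5\|B\|\,(2s/\gamma)^\kappa}{\gamma^3r_0}=0.96,$$
a contradiction. ∎

### B.3 Proof of Corollary 3.1

Throughout the family, $h\le2$ and $\delta_1\ge1/2$. The eigenvalues are $d^{-3}$ apart and exceed $1+1/d$. Part 1 follows from case 2 of Theorem 2.2.

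For part 2, apply Proposition 3.2 at $B=\mathbf 1$, with $\gamma=1/d$ and $s=d^{-2}$. Then $r_0=2\cdot10^4\,d^{17/2}(2/d)^{d-1}$. For large $d$, we have $r_0\le1/2$ and $1/(4r_0^2)\ge d^d$.

Finally, fix $z\in\mathbb C$ and a unit vector $w$. All eigenvalues other than the one nearest to $z$ are at least $d^{-3}/2$ away from it. Let $t$ be the norm of $w$ on their coordinates. If $t\ge1/(4\sqrt d)$, then $\|w^*(A-zI)\|\ge d^{-4}/8$. Otherwise,
$$|w^*\mathbf 1|\ge\sqrt{1-t^2}-t\sqrt d\ge\tfrac12 .$$
Hence $\sigma_{\min}[A-zI,\ \mathbf 1]\ge d^{-4}/8$ for all $z$, which proves the last claim. ∎

### B.4 Proof of Proposition 3.3

For any fixed $p\in(1,2]$, part 2 follows from Proposition 3.2 at $S=\mathrm{diag}(1,-1)$ and $B=(1,1)^\top$. There $\kappa=1$ and $r_0$ is a constant multiple of $\eta$. For small $\eta$, the ball of radius $r_0$ lies in $\mathcal C(p,\eta)$.

For part 1, let $w$ be a unit vector orthogonal to $B$, and put $\beta=w^\top SB$. The admissible pairs $(S,B)$ form a compact set, on which $\|B\|^2\ge1/2$ and $|\beta|\ge1/4$. Write a state as $x=\alpha B+yw$.

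**The optimal cost.** Consider the stationary process under the optimal gain. It satisfies
$$y_{t+1}=p'y_t+\eta\beta\alpha_t+w^\top W_t,\qquad p'=p+\eta w^\top Sw .$$
Take $\eta$ small enough that $p'>1$, and let $Y^2=\mathbf Ey_t^2$. Stationarity gives $\mathbf E(p'y_t+\eta\beta\alpha_t)^2=Y^2-1$. By the triangle and Cauchy–Schwarz inequalities,
$$\big(\mathbf E(\eta\beta\alpha_t)^2\big)^{1/2}\ge p'Y-\sqrt{Y^2-1}\ge\sqrt{p'^2-1}.$$
Since $\|x\|^2\ge\alpha^2\|B\|^2$,
$$\eta^2J_\star\ge\frac{\|B\|^2\big((p-\eta)^2-1\big)}{\beta^2}. \tag{12}$$

**The controller.** Fix $H\ge2$. At the start of each period, read $\alpha$ and $y$. Apply
$$U_0=-\frac{\lambda y}{\eta\beta},\qquad U_{H-1}=-p^{H-1}U_0-p^H\alpha,\qquad\text{where }\lambda=\frac{p^H-p^{-H}}{(H-1)p^{H-2}},$$
and no other inputs. On a system $(A',B')$ with $A'=pI+\eta S'$, the one-period map is
$$A'^H-p^H\frac{B'B^\top}{\|B\|^2}-\frac\lambda\beta\cdot\frac{A'^{H-1}-p^{H-1}I}{\eta}\,B'w^\top .$$
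This extends continuously to $\eta=0$. At $\eta=0$ and $(S',B')=(S,B)$, it equals
$$\big(p^Hw-(p^H-p^{-H})SB/\beta\big)w^\top,$$
whose eigenvalues are $0$ and $p^{-H}$.

The noise accumulated over a period has covariance $\sum_{t<H}A'^t(A'^t)^\top$. The scaled signals $\eta X_t$ and $\eta U_t$ are linear in the initial state and noise of the period, with coefficients continuous at $\eta=0$. Hence $\eta^2J$ extends to a continuous function of $(\eta,S,B,S',B')$ near the compact set where $\eta=0$ and $(S',B')=(S,B)$.

On that set, the sampled coordinate $y$ is an autoregression with coefficient $p^{-H}$ and noise variance $(p^{2H}-1)/(p^2-1)$. Its stationary variance is $p^{2H}/(p^2-1)$. The scaled state vanishes at the start of the period and equals $-p^{t-1}B\lambda y/\beta$ for $1\le t<H$. The extended value of $\eta^2J$ is therefore
$$\frac{\lambda^2}{\beta^2}\cdot\frac{p^{2H}}{p^2-1}\cdot\frac{\|B\|^2\sum_{t=0}^{H-2}p^{2t}+1+p^{2H-2}}{H}.$$

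Divide this by $\|B\|^2(p^2-1)/\beta^2$, the limit of the right side of (12). As $p\downarrow1$, we have $\lambda/(p^2-1)\to H/(H-1)$. Using $\|B\|^2\ge1/2$, the ratio is bounded, uniformly in $(S,B)$, by a quantity tending to
$$\frac{H(H+3)}{(H-1)^2}.$$

Choose $H$, and then $p\in(1,2]$, so that the ratio is at most $1+\varepsilon/2$. By compactness and (12), there are $\eta_0,\omega>0$ such that $J\le(1+\varepsilon)J_\star$ whenever $\eta\le\eta_0$ and the design pair is within $\omega$ of the true pair.

**The learner.** Use the estimators of Appendix A.2 with $N=130$. A constant energy estimates $B$ to any prescribed constant accuracy. Since $\lambda_{\min}(\Gamma)\ge(p-\eta)^{2(T-3)}$, the bound (9) shows that $T=O(\log(1/\eta))$ does the same for $\hat S=(\hat A-pI)/\eta$.

Replace $(\hat S,\hat B)$ by a nearest admissible pair, which at most doubles the error, and return the controller above for that pair. With probability at least $0.95$, the error is at most $\omega$. ∎
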